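# A Causal Max-flow Min-cut Theorem for Minimax-MDPs with Arbitrary Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a decision-maker who must commit the flows of a supply network by given deadlines while predictions of demand are still being refined. For a one-dimensional internal state, Chen, Chen, and Zhou (2025) characterized robust feasibility by *future-imposed conditions*, which compare two scenarios at a time. They left open the extension to high-dimensional states and to applications with general predictions. We prove that on every network with $d$ nodes and two-way capacities, and for every prediction structure, two-scenario cut conditions remain sufficient up to a capacity factor of $O(\log^3 d\,\log\log d)$, independent of the horizon. A single linear policy, computed in polynomial time from the network alone, achieves this guarantee for all prediction structures at once. A factor of $\Omega(\log^{3/2}d)$ is necessary, and without network structure the loss can be $\sqrt d$. We give applications to multi-item, multi-location inventory control and to networks with irrevocable orders and convex costs.

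## 1. Introduction

Supply decisions close at different times. Production is fixed months ahead, shipments weeks ahead, and local transfers at the last moment. Demand predictions improve meanwhile, so information arrives while the means of using it disappear. Feng et al. (2025) and Chen et al. (2025) model this tension with predictions that an adversary refines over time.

Chen et al. (2025) found a simple structure in one dimension. If their minimax Markov Decision Process (minimax-MDP) is infeasible, then at most two scenarios are responsible: they share a past, and the capacity left when they separate cannot serve both. Their closing section asks about high-dimensional internal states and about predictions other than intervals.

In this paper, we address the two questions together. The internal state is the vector of inventories of a network, and the predictions may be correlated across locations and periods in any way.

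### 1.1. Our Contributions

**Two scenarios suffice on every network.** If two scenarios agree before period $t$, the difference between their demands in a set of nodes must be able to cross the arcs of that cut which are still open. Theorem 1 shows that this necessary condition, together with feasibility in hindsight, is sufficient once capacities are multiplied by $O(\log^3 d\,\log\log d)$. The factor does not depend on the horizon $T$, the capacities, or the environment. In comparison, routing each forecast revision separately guarantees only a factor of $O(T)$.

**One policy for all prediction structures.** The policy is linear and reads one point forecast per period. It is not told how accurate the forecasts are, how their errors are correlated, or when information will arrive. It is nevertheless within the same factor of the optimal policy that knows all of this.

**Lower bounds.** Theorem 2 shows that any policy, linear or not, must lose $\Omega(\log^{3/2}d)$ against the two-scenario conditions on some networks. The causal gap is therefore strictly larger than the classical $\Theta(\log d)$ multicommodity flow-cut gap. For general linear systems, the loss is at least $\sqrt d$.

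**Application I: multi-item, multi-location inventory control.** The guarantee is unchanged when any number of items share the capacities. For a single location, we give a closed-form policy with a constant factor (Section 5).

**Application II: irrevocable orders and convex costs.** For interval predictions, we remove the two-way assumption and the extra capacity. The price is that the intervals must be narrower by a factor of $O(\log^2d)$ (Section 6).

**Table 1.** Comparison with the one-dimensional theory.

| | Internal state | Predictions | Guarantee | Policy knows the prediction structure |
|---|---|---|---|---|
| Chen et al. (2025) | One-dimensional | Arbitrary | Exact | Yes |
| Theorem 1 | Any two-way network, any number of items | Arbitrary | $O(\log^3d\,\log\log d)$ in capacity | No |
| Theorem 3 | Any directed network with convex costs | Intervals | $O(\log^2 d)$ in interval length | Yes |

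The exponents in Theorems 1 and 2 do not match, and our constants are not optimized. Unlike Chen et al. (2025), we require the length of each action interval to be independent of the environment state.

## 2. Related Works

**Sequential adversarial predictions.** Feng et al. (2025) obtain minimax-optimal staffing policies under interval predictions, including extensions to several pools and stations. Chen et al. (2025) allow arbitrary environments with one internal dimension, and extend their method to a constant number of phases. Principles of a similar two-point kind appear in analysis, in the distance formula of Arveson (1975) and in Lipschitz extension on trees (Matoušek 1990).

**Flows, cuts, and oblivious routing.** Leighton and Rao (1999) proved an approximate max-flow min-cut theorem for multicommodity flows. Räcke (2002, 2008) constructed linear routings that are polylogarithmically competitive for all demands at once. We use his duality between congestion and length. Those results have no deadlines. Our setting needs a sequence of routings on shrinking arc sets whose *total variation in time* is small.

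**Metric decompositions.** Lemma 2 combines the ball carving of Bartal (1996) with the radius selection of Seymour (1995). Carving off small balls as edges are deleted is due to Chechik and Zhang (2020) and Forster et al. (2021), and the latter also bound how often a node changes its place in the decomposition. Lemma 4 adapts the distance-to-boundary functions of Rao (1999).

**Multistage robust optimization.** Affine policies (Ben-Tal et al. 2004) are optimal for certain one-dimensional problems (Bertsimas et al. 2010). In high dimension, approximation bounds are known for covering problems with two stages (Bertsimas and Goyal 2012, El Housni and Goyal 2021) and with many stages (Thomä et al. 2024). For general uncertainty sets, those bounds grow as the square root of the number of uncertain parameters, and the covering form excludes fixed capacities.

## 3. The Network Minimax-MDP Framework

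The network has nodes $[d]=\{1,\dots,d\}$ and an external node $0$. An arc $e$ from $i$ to $j$ has incidence vector $a_e=\mathbf 1_j-\mathbf 1_i\in\mathbb R^d$, where $\mathbf 1_0=0$. Let $A$ be the matrix with columns $a_e$.

**Definition 1.** A *network minimax-MDP* consists of the following.

1. A *time horizon* $T$.
2. A finite *arc set* $E$. Each arc has a decision period $\tau_e\in[T]$ and a capacity $u_e>0$.
3. An *environment*, which is any nonempty set $\Omega$ of scenarios $\omega=(s_1,\dots,s_T)$. The state $s_t$ is observed at the start of period $t$.
4. A *net demand* $b(\omega)\in\mathbb R^d$ for each scenario.

A *policy* chooses each $f_e\in\mathbb R$ as a function of $(s_1,\dots,s_{\tau_e})$. The internal state evolves by
$$x_1=0,\qquad x_{t+1}=x_t+\sum_{e:\tau_e=t}a_ef_e,$$
and must end at $x_{T+1}=Af=b(\omega)$. The *congestion* of a policy is $\sup_\omega\max_e|f_e(\omega)|/u_e$. A policy is *feasible* if its congestion is at most $1$. Let $\mathrm{OPT}$ be the infimum of the congestion over all policies.

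A constraint $U_e\le f_e\le V_e$ takes this form after its midpoint is subtracted from $f_e$ and absorbed into $b$. The midpoint may depend on the states observed so far. Congestion $\theta$ then means that each interval is dilated by $\theta$ about its midpoint.

> *Do pairs of scenarios determine* $\mathrm{OPT}$ *approximately, and can a near-optimal policy be computed efficiently?*

## 4. Solving the Network Minimax-MDPs

### 4.1. Additional Notations

Let $E_t=\{e:\tau_e\ge t\}$ be the set of arcs still open in period $t$. For $z\in\mathbb R^d$, define
$$\operatorname{cong}_t(z)=\min\Big\{\max_e \frac{|g_e|}{u_e}: Ag=z,\ \operatorname{supp}g\subseteq E_t\Big\}=\max_{S\subseteq[d]}\frac{|z(S)|}{u(\partial_tS)}. \tag{1}$$
Here $\partial_tS$ is the set of arcs of $E_t$ with exactly one end in $S$, and we use $\min\emptyset=\infty$ and $0/0=0$. The second equality is the max-flow min-cut theorem (Gale 1957).

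Throughout, we write
$$n=d+1,\qquad H=\log_2n,\qquad q=1+\lfloor\log_2H\rfloor,\qquad \kappa_d=2280\,qH^3 .$$

### 4.2. Stable Routings

**Definition 2.** A *routing* is a sequence of matrices $L_1,\dots,L_T\in\mathbb R^{E\times d}$ such that the rows of $L_t$ outside $E_t$ vanish and $AL_ta_e=a_e$ for all $e\in E_t$. With $L_0=0$, its *load* on an arc $e'$ is
$$\operatorname{load}_{e'}(L)=\sum_{e\in E}u_e\sum_{t\le\tau_e}\big|[(L_t-L_{t-1})a_e]_{e'}\big| .$$
The routing is *$\kappa$-stable* if $\operatorname{load}_{e'}(L)\le\kappa u_{e'}$ for all $e'$.

Suppose that we receive forecasts $\hat b_0,\hat b_1,\dots,\hat b_T$, where $\hat b_t$ is available in period $t$ and $\hat b_T=b$. Given an initial plan $y$ with $Ay=\hat b_0$, consider the policy
$$f=y+\sum_{t=1}^TL_t(\hat b_t-\hat b_{t-1}). \tag{2}$$
It can be run online, because $f_e$ involves only the terms with $t\le\tau_e$. The next lemma shows that stability keeps forecast errors from accumulating.

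**Lemma 1.** *Let $L$ be $\kappa$-stable, and suppose that $\eta=\max_{t\in[T]}\operatorname{cong}_t(b-\hat b_{t-1})$ is finite. Then (2) satisfies $Af=b$, and $|f_e-y_e|\le\kappa\eta\, u_e$ for every $e$.*

*Proof.* Write $b-\hat b_{t-1}=Ag^t$, where $g^t$ is supported on $E_t$ and $|g^t_e|\le\eta u_e$. Set $g^{T+1}=0$. The revision in period $t$ equals $A(g^t-g^{t+1})$. It is a combination of columns indexed by $E_t$, so $AL_t$ fixes it. Hence $Af=b$.

Summation by parts gives
$$f-y=\sum_{t=1}^T(L_t-L_{t-1})Ag^t=\sum_{e}\sum_{t\le\tau_e}g^t_e\,(L_t-L_{t-1})a_e .$$
Therefore $|f_{e'}-y_{e'}|\le\eta\operatorname{load}_{e'}(L)$. ∎

To construct stable routings, we assign each node a nearby leader that rarely changes. The following lemma is proved in Section EC.1.1.

**Lemma 2 (Stable leaders).** *Let $\mu_1\le\dots\le\mu_T$ be pseudometrics on a set $N$ of $n$ points, with values in $[0,\infty]$, and let $r>0$. There are random maps $\sigma_1,\dots,\sigma_T:N\to N$ such that:*

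*(a) $\mu_t(v,\sigma_t(v))\le r$ for all $v$ and $t$;*

*(b) for each $v$, the sequence $\sigma_1(v),\dots,\sigma_T(v)$ changes at most $H$ times;*

*(c) $\Pr[\sigma_s(i)\ne\sigma_s(j)\text{ for some }s\le t]\le 12qH\,\mu_t(i,j)/r$ for all $i,j,t$.*

**Lemma 3 (Existence of stable routings).** *Every network has a $\kappa_d$-stable routing, and one can be computed in polynomial time.*

*Proof.* Minimizing $\kappa$ in Definition 2 is a linear program of polynomial size, so we only need to prove existence.

*Reduction to lengths.* The set $\{z: z\ge\operatorname{load}(L)\text{ for some routing }L\}$ is a nonempty upward-closed polyhedron in $\mathbb R^E_{\ge0}$. Suppose that it does not contain $\kappa_du$. Strict separation then gives $\ell\ge0$ with $\inf_L\ell\cdot\operatorname{load}(L)>\kappa_d\,\ell\cdot u$. This inequality survives a small increase of $\ell$, so we may take $\ell>0$.

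Write $\|g\|_\ell=\sum_e\ell_e|g_e|$. To reach a contradiction, it suffices to find a random routing with
$$\mathbb E\sum_{t\le\tau_e}\|(L_t-L_{t-1})a_e\|_\ell\le\kappa_d\,\ell_e\qquad\text{for every }e. \tag{3}$$

*Leaders at all scales.* Let $m_t$ be the shortest-path distance under $\ell$ in the undirected graph with edge set $E_t$. For an integer $k$, define $\mu^k_t$ in the same way after resetting to zero every length that is at most $2^k/n$. Both distances are nondecreasing in $t$, and
$$\mu_t^k\le m_t\le\mu^k_t+2^k.$$
Apply Lemma 2 to $(\mu_t^k)_t$ with $r=2^k$. The resulting leaders satisfy $m_t(v,\sigma^k_t(v))\le2^{k+1}$.

Choose $k_0<k_1$ with $2^{k_0+1}<\min_e\ell_e$ and $2^{k_1}\ge n\max_e\ell_e$. Then $\sigma_t^{k_0}$ is the identity. By (c), almost surely the two ends of every arc of $E_t$ have the same leader under $\sigma_t^{k_1}$.

*Longest-lived paths.* Suppose that nodes $v$ and $v'$ are joined by a path of length at most $6\cdot2^k$. Among such paths, fix one whose earliest decision period is as late as possible. Let $Q_k(v,v')$ be the unit flow along it from $v'$ to $v$, with $Q_k(v,v)=0$. This flow does not depend on $t$, and it is supported on $E_t$ whenever $m_t(v,v')\le6\cdot2^k$. Define
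$$X^k_t(v)=Q_k\big(\sigma_t^k(v),\sigma_t^{k+1}(v)\big),\qquad P_t(v)=\sum_{k=k_0}^{k_1-1}X_t^k(v),\qquad X_0^k(v)=0.$$
The two leaders are within $m_t$-distance $2^{k+1}+2^{k+2}=6\cdot2^k$. Hence $P_t(v)$ is a unit flow on $E_t$ from $\sigma_t^{k_1}(v)$ to $v$.

Let column $v$ of $L_t$ be $P_t(v)-P_t(0)$. For an arc $e\in E_t$ from $i$ to $j$, the vector $L_ta_e=P_t(j)-P_t(i)$ is a unit flow from $i$ to $j$. Thus $L$ is a routing.

*Total variation.* By (b), $X_t^k(v)$ changes at most $2H$ times after period $1$. Therefore
$$\sum_t\|X_t^k(v)-X^k_{t-1}(v)\|_\ell\le6\cdot2^k(1+4H)\le30H\,2^k .$$
Fix an arc $e$ from $i$ to $j$. Scale $k$ contributes nothing to (3) if $i$ and $j$ have the same leaders at scales $k$ and $k+1$ up to period $\tau_e$. Otherwise it contributes at most $60H2^k$. By (c), the latter event has probability at most $18qH\ell_e/2^k$, and it has probability zero when $2^k\ge n\ell_e$.

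The scales with $2^k\le\ell_e$ contribute at most $120H\ell_e$ in total. There are at most $2H$ scales with $\ell_e<2^k<n\ell_e$, and each contributes at most $1080qH^2\ell_e$ in expectation. The sum is at most $\kappa_d\ell_e$, which proves (3). ∎

### 4.3. Future-imposed Conditions and the Main Theorem

**Definition 3 (Future-imposed conditions).** The conditions hold *at level $\lambda$* if $\operatorname{cong}_1(b(\omega))\le\lambda$ for every $\omega$, and
$$\operatorname{cong}_t\big(b(\omega)-b(\omega')\big)\le2\lambda\quad\text{whenever $\omega$ and $\omega'$ agree before period $t$.} \tag{4}$$
Let $\lambda^*$ be the smallest such level, which we assume to be finite.

By (1), these are cut conditions. They specialize to the known formula in one dimension. The ordering problem of Chen et al. (2025) has one node, order arcs with ranges $[0,V_t]$, and prediction intervals of lengths $\Delta_t$. With unit cost $c$ and price $p$, a regret target $\Gamma$ corresponds to a final arc with range $[-\Gamma/c,\ \Gamma/(p-c)]$. Condition (4) at level $1$ then reads
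$$\Delta_t\le\sum_{s>t}V_s+\frac{p\,\Gamma}{c(p-c)},$$
which is the condition in their Proposition 1.

**Theorem 1 (Causal max-flow min-cut).** *Every network minimax-MDP satisfies*
$$\lambda^*\le\mathrm{OPT}\le2\kappa_d\,\lambda^*,\qquad \kappa_d=O(\log^3d\,\log\log d).$$
*The upper bound is attained by the policy (2) with $y=0$ and $\hat b_0=0$, where $\hat b_t$ is the demand of any scenario consistent with $(s_1,\dots,s_t)$. The matrices $L_t$ are computed in polynomial time and do not depend on $\Omega$ or $b$.*

*Proof.* Consider a policy with congestion $\theta$. Its flow shows that $\operatorname{cong}_1(b(\omega))\le\theta$. If $\omega$ and $\omega'$ agree before period $t$, then $f(\omega)-f(\omega')$ is supported on $E_t$, routes $b(\omega)-b(\omega')$, and has congestion at most $2\theta$. Hence $\lambda^*\le\theta$.

Conversely, Definition 3 gives $\operatorname{cong}_t(b-\hat b_{t-1})\le2\lambda^*$ for every $t$, and $\hat b_T=b$. Lemmas 1 and 3 complete the proof. ∎

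The policy also has a guarantee for forecasts that come with no promise of validity. Let $y$ be a minimum-congestion flow for the initial forecast. By Lemma 1, the congestion of (2) exceeds the hindsight optimum $\operatorname{cong}_1(b)$ by at most $(\kappa_d+1)\eta$.

Some loss in Theorem 1 is unavoidable, and the network structure is essential. We prove the following in Section EC.1.2.

**Theorem 2 (Lower bounds).** *(a) For infinitely many $d$, there is a network minimax-MDP with $\lambda^*\le1$ and $\mathrm{OPT}=\Omega(\log^{3/2}d)$.*

*(b) If $A$ may be an arbitrary matrix, with $\operatorname{cong}_t$ defined by the minimum in (1), then for every power of two $d$ there is an instance with $\lambda^*\le1$ and $\mathrm{OPT}\ge\sqrt d$.*

## 5. Application I: Multi-item, Multi-location Inventory Control

Create one node for each location and period. Orders and transshipments are arcs that are decided one lead time before arrival, and inventories are arcs between consecutive periods. The environment reveals rolling forecasts of all future demands. Each arc has bounds $U_e<V_e$, and $U_e=0$ makes it irrevocable. If a nominal plan leaves some slack, our policy respects these bounds exactly.

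**Proposition 1.** *Let $u=V-U$, and suppose that $Ay=\bar b$ and $U+\theta u\le y\le V-\theta u$ for some $\theta>0$. In any environment, if some policy serves the demands $\bar b+\xi(\omega)$ within $[U,V]$, then (2) serves the demands $\bar b+(\theta/\kappa_d)\xi(\omega)$ within $[U,V]$.*

*Proof.* Take $\hat b_0=\bar b$ and consistent forecasts afterward. Any two flows in $[U,V]$ differ by at most $u$. Comparing the given policy with $y$, and with itself on two scenarios, shows that $\eta\le\theta/\kappa_d$ for the scaled demands. Lemma 1 gives $|f_e-y_e|\le\theta u_e$. ∎

Next, let $m$ items share the two-way capacities. Each $f_e$ and each $b_v$ now lies in $\mathbb R^m$, and $|\cdot|$ is any fixed norm, such as total volume. Define $\operatorname{cong}_t$ by the minimum in (1).

**Proposition 2.** *Theorem 1 holds for every $m$, with the same matrices applied to each item. For one location with one incoming arc per period, let $W_t=\sum_{s\ge t}u_s$. Then the policy*
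$$f_t=\Big(1-\frac{W_{t+1}^2}{W_t^2}\Big)(\hat b_t-x_t)$$
*has congestion at most $12\,\mathrm{OPT}$ in every environment.*

*Proof.* The proofs of Lemma 1 and Theorem 1 use only linearity and the triangle inequality for $|\cdot|$, which gives the first claim.

For the second, put $\gamma_s=W_s^2-W_{s+1}^2\le2u_sW_s$. The stated policy is (2) with $[L_t]_s=\gamma_s/W_t^2$ for $s\ge t$. With $1/W_0=0$,
$$\operatorname{load}_s=\gamma_s\Big[\sum_{t\le s}W_t\big(W_t^{-2}-W_{t-1}^{-2}\big)+\frac{W_{s+1}}{W_s^2}\Big]\le\frac{3\gamma_s}{W_s}\le6u_s,$$
because each summand is at most $2(W_t^{-1}-W_{t-1}^{-1})$. The routing is therefore $6$-stable. ∎

## 6. Application II: Irrevocable Orders and Convex Costs

Proposition 1 assumes that a plan with two-way safety margins is given. For interval predictions, we show that suitable margins can be extracted from any policy, and that a linear program finds them.

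### 6.1. Problem Formulation

Each arc has a polyhedral convex cost $c_e:\mathbb R\to\mathbb R\cup\{\infty\}$, which also encodes its bounds. Node $v$ receives nested prediction intervals of lengths $\Delta_{v,0}\ge\dots\ge\Delta_{v,T}=0$, with initial midpoint $\bar b_v$. Equivalently, $b_v=\bar b_v+\sum_tw_{v,t}$, where the revision $w_{v,t}$ is revealed in period $t$ and
$$|w_{v,t}|\le\delta_{v,t}:=(\Delta_{v,t-1}-\Delta_{v,t})/2 .$$
The objective is the worst-case total cost. We assume that the deterministic problem with demand $\bar b$ is bounded below.

Consider the following linear program in a plan $y$, margins $\rho$, and response flows $\phi^{v,t}$:
$$\begin{aligned}\Psi(\alpha,b)=\min\ &\sum_e\tfrac12\big[c_e(y_e+\rho_e)+c_e(y_e-\rho_e)\big]\\ \text{s.t. }\ &Ay=b,\qquad \sum_{v,t}|\phi_e^{v,t}|\le\rho_e\quad\forall e,\\ &A\phi^{v,t}=\alpha\delta_{v,t}\mathbf 1_v,\quad \operatorname{supp}\phi^{v,t}\subseteq E_t\quad\forall v,t.\end{aligned} \tag{5}$$
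Pairs $(v,t)$ with $\delta_{v,t}=0$ are omitted throughout.

### 6.2. The Solution

Let $K=72\ln(4d)\log_2(32d)$. The next lemma, proved in Section EC.2, will be used to construct the adversary.

**Lemma 4.** *Let $m_1\le\dots\le m_T$ be finite pseudometrics on $\{0,\dots,d\}$. There are random functions $\psi_1,\dots,\psi_T\ge0$ on this set, vanishing at $0$, such that for all $t,i,j,v$,*
$$\sum_{s\le t}|\psi_s(i)-\psi_s(j)|\le m_t(i,j)\ \text{ always},\qquad \mathbb E\max_{s\le t}\psi_s(v)\ge m_t(v,0)/K .$$

**Theorem 3.** *Let $\alpha=1/(4K+1)$, and suppose that some policy has worst-case cost $\Gamma<\infty$. Then (5) has an optimal solution at $(\alpha,\bar b)$, and the policy*
$$f=y+\sum_{v,t}\frac{w_{v,t}}{\alpha\delta_{v,t}}\,\phi^{v,t}$$
*serves the demand at cost at most $\Gamma$ whenever $|w|\le\alpha\delta$.*

*Proof.* Fix $w$ with $|w|\le\alpha\delta$, and let $b$ be the resulting demand.

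*Step 1: $\Psi(2\alpha,b)\le\Gamma$.* Run the given policy $f^*$ on the revisions $w_{v,t}+4K\alpha\delta_{v,t}\xi_{v,t}$, where $\xi_{v,t}\in\{-1,0,1\}$. These revisions are admissible. For a mean-zero distribution $\nu$ of $\xi$, put
$$\rho_e(\nu)=\tfrac12\min_{z\in\mathbb R}\mathbb E_\nu|f^*_e-z| .$$
This function is concave and continuous in $\nu$. Hence the set $\mathcal R=\{\rho:0\le\rho\le\rho(\nu)\text{ for some }\nu\}$ is convex and compact.

Let $\mathcal S$ be the upward-closed polyhedron of margins that admit response flows at scale $2\alpha$. It is nonempty, because changing the single revision $w_{v,t}$ changes $f^*$ by a flow on $E_t$ between $0$ and $v$.

Suppose that $\mathcal R$ and $\mathcal S$ are disjoint. Then some $\ell\ge0$ satisfies
$$\max_\nu\ell\cdot\rho(\nu)<\min_{\rho\in\mathcal S}\ell\cdot\rho=2\alpha\sum_{v,t}\delta_{v,t}m_t(v,0), \tag{6}$$
where $m_t$ is the $\ell$-distance in $E_t$, truncated at $\sum_e\ell_e$.

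Take $\psi$ from Lemma 4 and independent fair signs $\varepsilon_s$. Set $Z_t=\sum_{s\le t}\varepsilon_s\psi_s$ and $\xi_{v,t}=\operatorname{sign}Z_t(v)$. By symmetry, $\xi$ has mean zero. Given $\psi$, the process $Z$ is a martingale, and $f^*_e$ depends only on $\varepsilon_1,\dots,\varepsilon_{\tau_e}$. Moreover, $|a_e\cdot Z_{\tau_e}|\le\ell_e$. For any constants $z_e$, it follows that
$$4K\alpha\sum_{v,t}\delta_{v,t}\mathbb E|Z_t(v)|=\mathbb E[Z_T\cdot Af^*]=\sum_e\mathbb E\big[(f_e^*-z_e)\,a_e\cdot Z_{\tau_e}\big]\le\sum_e\ell_e\mathbb E|f^*_e-z_e| .$$
Since $\mathbb E|Z_t(v)|\ge\mathbb E\max_{s\le t}\psi_s(v)\ge m_t(v,0)/K$, this contradicts (6).

Thus some $\rho\in\mathcal S$ satisfies $\rho\le\rho(\nu)$ for some $\nu$. Let $y=\mathbb E_\nu f^*$. Then $Ay=b$ and
$$\rho_e\le\mathbb E(f_e^*-y_e)^+=\mathbb E(f^*_e-y_e)^-.$$
We claim that $\mathbb E c_e(f_e^*)\ge\frac12[c_e(y_e+\rho_e)+c_e(y_e-\rho_e)]$. If $\rho_e=0$, this is Jensen's inequality. Otherwise, subtract a supporting line at $y_e$, so that $c_e\ge0$ and $c_e(y_e)=0$. Then
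$$c_e(f_e^*)=c_e\big(y_e+(f_e^*-y_e)^+\big)+c_e\big(y_e-(f_e^*-y_e)^-\big).$$
Jensen's inequality for each term, with the monotonicity of $c_e$ on each side of $y_e$, proves the claim. Summing over the arcs completes Step 1. Taking $w=0$ also shows that (5) is feasible at $(\alpha,\bar b)$, and it is bounded below by our assumption.

*Step 2: the cost of $f$ is at most $\Psi(2\alpha,b)$.* Now let $(y,\rho,\phi)$ be optimal at $(\alpha,\bar b)$. Let $\pi$ and $\ell\ge0$ be optimal multipliers of $Ay=\bar b$ and of the margin constraints, and put $g_e=\pi\cdot a_e$.

For these multipliers, the Lagrangian dual function at $(\alpha',b')$ is a constant plus $\pi\cdot b'+\alpha'\Lambda$, where $\Lambda=\sum_{v,t}\delta_{v,t}m_t(v,0)$ and $m_t$ is the $\ell$-distance. Complementary slackness gives $\alpha\Lambda=\ell\cdot\rho$. By weak duality,
$$\Psi(2\alpha,b)\ge\Psi(\alpha,\bar b)+\pi\cdot(b-\bar b)+\ell\cdot\rho. \tag{7}$$

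Stationarity gives $g_e\pm\ell_e\in\partial c_e(y_e\pm\rho_e)$. So, when $\rho_e>0$, the chord of $c_e$ over $[y_e-\rho_e,y_e+\rho_e]$ has slope within $\ell_e$ of $g_e$. Since $|f_e-y_e|\le\rho_e$,
$$c_e(f_e)\le\tfrac12\big[c_e(y_e+\rho_e)+c_e(y_e-\rho_e)\big]+g_e(f_e-y_e)+\ell_e\rho_e .$$
Because $A(f-y)=b-\bar b$, these bounds sum to the right-hand side of (7). ∎

A benchmark that is affine in $b=Af$ can be absorbed into the arc costs. Theorem 3 therefore also covers regret whenever the hindsight optimum is affine on the initial prediction box.

## 7. Conclusion and Future Directions

On two-way networks, pairs of scenarios determine the value of a minimax-MDP up to a polylogarithmic factor, and one linear policy is competitive for every prediction structure. The exact order of the gap remains open between $\log^{3/2}d$ and $\log^3d\,\log\log d$. It also remains to find the right conditions for irrevocable orders under arbitrary predictions when no plan with slack is available.

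# Electronic Companion

## EC.1. Omitted Proofs in Section 4

### EC.1.1. Proof of Lemma 2

*The partitions.* Start with the single cell $N$. In each period $t$, repeat the following cut while some cell $C$ has $\mu_t$-diameter greater than $r$.

Two points of $C$ have disjoint closed balls of radius $r/2$. One of them, say $a$, has at most half of $C$ in its ball. Define
$$B(x)=\{v\in C:\mu_t(a,v)\le x\},\qquad h(x)=\log_2\frac{|C|}{|B(x)|}.$$
On $[0,r/2]$, the function $h$ is nonincreasing with values in $[1,H]$. Divide this interval into $q$ windows of width $\zeta=r/(2q)$. Since $2^q>H$, some window $[x_0,x_0+\zeta]$ satisfies $h(x_0)\le2h_*$, where $h_*=h(x_0+\zeta)\ge1$.

Draw $R$ from this window with density proportional to $e^{-\gamma x}$, where $e^{\gamma\zeta}=1+8^{h_*}$. Replace $C$ by the *ball* $B(R)$ and the nonempty *remainder* $C\setminus B(R)$. The ball contains a fraction of $C$ between $4^{-h_*}$ and $2^{-h_*}$. There are at most $n-1$ cuts in total.

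*The leaders.* After all $T$ periods, give each final cell one of its points as its leader. Working backward, give each cell that was cut the leader of its remainder. Let $\sigma_t(v)$ be the leader of the cell containing $v$ at the end of period $t$.

Every leader belongs to its cell, which proves (a). The leader of $v$ changes only when $v$ falls in a ball, and its cell then shrinks by at least half. This proves (b).

*The separation probability.* Let $m=\mu_t(i,j)$, which we may assume is finite. Condition on the history before a cut, in a period at most $t$, of a cell containing both $i$ and $j$. Let $x$ be the smaller of their distances from $a$. They are separated only if $x\le R<x+m$.

At a point $z$ of the window, the density of $R$ equals $\gamma(\Pr[R\ge z]+8^{-h_*})$. Also $\gamma\zeta\le h_*\ln9\le3h_*$ and $h_*8^{-h_*}\le4^{-h_*}$. Hence this cut separates $i$ and $j$ with probability at most
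$$\frac{3m}{\zeta}\Big(h_*\Pr[R\ge x]+4^{-h_*}\Big).$$

The expression in parentheses is at most the expected decrease of $\log_2|\mathrm{cell}(i)|+\log_2|\mathrm{cell}(j)|$. Indeed, the term of the nearer point drops by at least $h_*$ when $R\ge x$, and the other term always drops by at least $4^{-h_*}$. The total decrease over all cuts is at most $2H$. The probability in (c) is therefore at most $6Hm/\zeta=12qHm/r$. ∎

### EC.1.2. Proof of Theorem 2

We use the weak-type inequality of Burkholder (1973). If $M_0,\dots,M_J$ is a real martingale and $S^2=M_0^2+\sum_{k\ge1}(M_k-M_{k-1})^2$, then $\theta\Pr[S\ge\theta]\le3\,\mathbb E|M_J|$ for every $\theta>0$.

**Part (a).** *The instance.* Let $J$ be a multiple of $16$. The nodes are the pairs $(i,y)$ with $0<i<2^J$ and $y\in\{0,1\}^{J/2}$, so $d<2^{3J/2}$. All pairs $(0,y)$ and $(2^J,y)$ denote the external node. Position $i$ has *level* $k(i)=k$ if it is an odd multiple of $2^{k-1}$.

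The periods are the pairs $(j,k)\in[J/2]\times[J]$ in lexicographic order, followed by one last period. There are two kinds of arcs.

- A *line arc* goes from $(x-1,y)$ to $(x,y)$, for $x\in[2^J]$. It has capacity $1$ and is decided in the last period. Denote its flow by $f(x,y)$.
- A *$j$-cross arc* joins $(i,y)$ to the node obtained by flipping $y_j$. It has capacity $4$ and is decided in period $(j,k(i))$.

For each position $i$ and prefix $B\in\{0,1\}^{j-1}$, an arbitrary sign $\varepsilon_{i,B}$ is revealed in the period following $(j,k(i))$. The demand is
$$b(i,y)=\sum_{j}2\,\varepsilon_{i,\,y_1\cdots y_{j-1}}(-1)^{y_j}.$$

*The conditions hold.* Consider the demand terms revealed in period $t$ or later. Those revealed after period $t$ are served by their own cross arcs, with flow $2$.

Those revealed in period $t$ share one index $j$ and one level $k$. Move each of them in equal halves along the line to positions $i\pm2^{k-1}$. This puts flow at most $1$ on each line arc. The new positions are external or have a higher level, so their $j$-cross arcs are still open. Those arcs absorb the moved demand with additional flow at most $2$.

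The terms revealed from period $t$ onward therefore have $\operatorname{cong}_t\le1$, and so $\lambda^*\le1$.

*The adversary.* Fix a policy. For a prefix $B$ of length $j-1$, let $F_B(x)$ be the average of $f(x,y)$ over all $y$ extending $B$, and let $D_B=(F_{B0}-F_{B1})/2$.

Multiply the conservation equation at $(i,y)$ by $(-1)^{y_j}$ and average over these $y$. The $j'$-cross arcs with $j'>j$ cancel, as do the demand terms with $j'\neq j$. We obtain
$$D_B(i)-D_B(i+1)=2\varepsilon_{i,B}+\text{(a quantity fixed before $\varepsilon_{i,B}$ is revealed)}. \tag{EC.1}$$

The adversary maintains sets $X_B\subseteq[2^J]$, starting from $X_\emptyset=[2^J]$. A position $i$ of level $k$ splits a dyadic interval into the halves
$$I^-=(i-2^{k-1},\,i],\qquad I^+=(i,\,i+2^{k-1}].$$
By (EC.1), the differences of $D_B$ within each half are known by the time $\varepsilon_{i,B}$ is chosen. If both halves meet $X_B$, the adversary chooses this sign so that the means of $D_B$ on $X_B\cap I^-$ and $X_B\cap I^+$ differ by at least $2$.

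After level $J$, the function $D_B$ is known up to an additive constant. The adversary splits $X_B$ into equal parts $X_{B0}$ and $X_{B1}$, placing the larger values of $D_B$ in $X_{B0}$. Every set that is split has at least $2^{J/2+1}$ points.

*The gain from one prefix.* Let $x$ be uniform on $X_B$, and let $m_B$ be a median of $D_B$ on $X_B$. Consider the martingale of conditional means of $D_B(x)-m_B$ along the dyadic intervals containing $x$.

In each interval, call the half with fewer points of $X_B$ *light*, breaking ties to the left. A step into a light half changes the martingale by at least $1$. A point is determined by the set of steps at which it enters a light half. Hence at most $(16e)^{J/16}\le2^{J/2}\le|X_B|/2$ points have fewer than $J/16$ such steps.

It follows that $\Pr[S\ge\sqrt J/4]\ge1/2$. Burkholder's inequality gives
$$\sum_{x\in X_{B0}}D_B(x)-\sum_{x\in X_{B1}}D_B(x)=\sum_{x\in X_B}|D_B(x)-m_B|\ge\frac{\sqrt J}{24}\,|X_B|. \tag{EC.2}$$

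*The total gain.* For each $x$, let $y=y(x)$ be the full string with $x\in X_y$. Then
$$f(x,y)-F_\emptyset(x)=\sum_{j=1}^{J/2}(-1)^{y_j}D_{y_1\cdots y_{j-1}}(x).$$
By (EC.2), the average of the right-hand side over $x$ is at least $J^{3/2}/48$. The left-hand side is at most twice the congestion. Therefore $\mathrm{OPT}\ge J^{3/2}/96$.

**Part (b).** Let $G$ be a $d\times d$ Hadamard matrix, and impose $z+Gg/d=b$ with all capacities equal to $1$. The variable $z_k$ is decided in period $k$, the demand $b_k\in\{-1,1\}$ is revealed in period $k+1$, and $g$ is decided in period $d+1$.

In period $t$, the coordinates $k\ge t$ can be served by $z_k$. Coordinate $t-1$ can be served by $g=\pm G^\top\mathbf 1_{t-1}$, whose entries are $\pm1$. Thus $\lambda^*\le1$.

The adversary can nevertheless ensure that $|b_k-z_k|\ge1$ for every $k$. Then $g=G^\top(b-z)$ has Euclidean norm at least $d$, so some entry of $g$ has absolute value at least $\sqrt d$. ∎

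## EC.2. Proof of Lemma 4

*One scale.* Fix $r=2^k$. Let $\mu_t$ be the shortest-path distance on the complete graph with edge lengths $(m_t-r/d)^+$. It is nondecreasing in $t$, satisfies $m_t-r\le\mu_t\le m_t$, and vanishes on pairs with $m_t\le r/d$.

Let $t_a$ be the first period with $\mu_t(a,0)\ge2r$. Order the nodes for which this period exists by increasing $t_a$, and write $\prec$ for the order. Draw independent exponential variables $Y_a$ of rate $\gamma=\ln(4d)/r$, and put
$$h_a(v)=r+Y_a-\mu_{t_a}(a,v),\qquad \chi_a(v)=\Big(\min\big\{h_a(v),\ \min_{a'\prec a}(-h_{a'}(v))\big\}\Big)^+ .$$
If some $Y_a$ exceeds $r$, which has probability at most $1/4$, set all $\chi_a$ to zero instead. Then $0\le\chi_a\le2r$ and $\chi_a(0)=0$. For each $v$, at most one $\chi_a(v)$ is positive. Let $\psi_s^r=\sum_{a:t_a=s}\chi_a$.

If $t_a\le t$, then $h_a$ and $\chi_a$ are $1$-Lipschitz for $\mu_t$. If, in addition, $a\prec a'$ and both $\chi_a(i)$ and $\chi_{a'}(j)$ are positive, then
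$$\chi_a(i)+\chi_{a'}(j)\le h_a(i)-h_a(j)\le\mu_t(i,j).$$
These two observations give
$$\sum_{s\le t}|\psi^r_s(i)-\psi^r_s(j)|\le\min\{\mu_t(i,j),\,4r\}. \tag{EC.3}$$

Suppose that $m_t(v,0)\ge3r$. Then $t_v\le t$ and $h_v(v)>0$. Put $\theta=1/(4\gamma)$, and let $a$ be the first node with $h_a(v)>-\theta$, so that $t_a\le t$. By memorylessness, $h_a(v)>\theta$ with probability at least $e^{-1/2}$. Hence $\chi_a(v)\ge\theta$ with probability at least $e^{-1/2}-1/4>1/3$, and
$$\mathbb E\max_{s\le t}\psi_s^r(v)\ge\frac{r}{12\ln(4d)}. \tag{EC.4}$$

*All scales.* For each $(v,t)$ with $m_t(v,0)>0$, select the scale $r=2^k$ in $(m_t(v,0)/6,\ m_t(v,0)/3]$. Let $\psi_s$ be the sum of $\psi_s^r$ over the distinct selected scales, divided by $\log_2(32d)$. The lower bound in the lemma follows from (EC.4).

For the upper bound, let $m=m_t(i,j)$ and sum (EC.3) over the scales. Those with $r\ge dm$ contribute nothing. Those with $r\le m/4$ contribute at most $2m$ in total. At most $\log_2(4d)+1$ scales remain, and each contributes at most $m$. The sum is at most $m\log_2(32d)$, as required. ∎
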